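# The Price of Non-Proximal Quantizers: A Converse to ProxConnect

Claude

*Autonomous unpublished manuscript*

## Abstract

ProxConnect trains a quantized model by applying a proximal map to continuous weights, and on convex Lipschitz problems it converges at the rate $T^{-1/2}$. For a scalar quantizer, being proximal means little more than being monotone. For a quantizer that acts on blocks of weights the requirement is much stronger, and we determine the cost of dropping it: (a) if the numerical range of the Jacobian reaches the angle $\theta$ at a single point, no method that moves the continuous weights along past gradients beats $T^{-(1/2-\theta/\pi)}$ in high dimension; (b) hence a Lipschitz quantizer admits the rate $T^{-1/2}$ if and only if it is proximal up to sign; (c) the conditional gradient form of ProxConnect attains our lower bound on a family of *$\theta$-proximal* quantizers; (d) for every strongly monotone quantizer with bounded, uniformly continuous Jacobian, the optimal exponent is exactly $1/2-\theta/\pi$, where $\theta$ is the supremum of the Jacobian's angles.

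## 1 Introduction

BinaryConnect [1] keeps continuous weights, quantizes them, and updates them with the gradient computed at the quantized weights. Dockhorn et al. [2] argued that the quantizer should be a proximal map. The resulting algorithm, ProxConnect, is a form of dual averaging [3, 4] and of the generalized conditional gradient method. For a convex loss and a convex regularizer, their Corollaries 4.2 and 5.2 give error $O(T^{-1/2})$ after $T$ suitably tuned steps. Later work added backward quantizers [5] and a last-iterate guarantee [6], and kept the proximal map at the center of the analysis.

On the real line this assumption is mild, since every continuous nondecreasing map is proximal [7]. In higher dimension, a continuous map is proximal exactly when it is the gradient of a convex function [8]. Common operations destroy this property. One example is scaling each block by its largest entry [9]. It is therefore natural to ask how far the guarantees of [2] extend.

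The negative results for quantized training in [10, 11, 12] do not answer this question, because they use minimizers that the quantizer cannot represent. For a continuous quantizer and a representable minimizer, the best lower bound we know of is the classical $\Omega(T^{-1/2})$ [13], which leaves open that nothing is lost. We show that a power of $T$ is lost, and we identify that power:

- In Section 3, we prove the lower bound $\Omega(T^{-(1/2-\theta/\pi)})$ and deduce that the rate $T^{-1/2}$ characterizes proximal maps. For example, recomputing the scale of a soft ternary quantizer on blocks of three weights already limits the rate to $T^{-1/3}$.
- In Section 4, we introduce $\theta$-proximal quantizers, which are closed under averages and products. For them, the update of [2] converges at the matching rate, even with stochastic gradients.
- In Section 5, we find the optimal exponent of every strongly monotone quantizer with bounded, uniformly continuous Jacobian.

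Proofs are in Appendix A.

## 2 Background

A *block quantizer* is a map $\mathsf P:\mathbb R^k\to\mathbb R^k$. We use the same symbol for its blockwise action on $\mathbb R^{nk}$. We write $x$ for continuous weights and $w=\mathsf P(x)$ for quantized ones. Vector norms are Euclidean.

The map $\mathsf P$ is *proximal* if $\mathsf P(x)=\arg\min_w \frac12\|w-x\|^2+\mathsf r(w)$ for some closed, possibly nonconvex $\mathsf r$. It is *$\sigma$-strongly monotone* if $\langle \mathsf P(x)-\mathsf P(y),x-y\rangle\ge\sigma\|x-y\|^2$ for all $x,y$, where $\sigma>0$.

**Instances.** A $(G,R)$-instance consists of a number $n$ of blocks, a starting point $x_0\in\mathbb R^{nk}$, and a convex $G$-Lipschitz loss $\ell$. The loss must have a global minimizer $w^\circ=\mathsf P(x^\circ)$ with $\|x^\circ-x_0\|\le R$. Thus the quantizer can represent the optimum exactly.

**ProxConnect.** With $g_t$ a subgradient of $\ell$ at $w_t$, the update of [2, Section 5] is
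$$w_t=\mathsf P_t(x_t),\qquad x_{t+1}=x_t-\eta_tg_t. \tag{1}$$
For a fixed quantizer, its conditional gradient form [2, Section 4.2], centered at $x_0$, is
$$w_t=\mathsf P(x_t),\qquad x_{t+1}=(1-\lambda_t)x_t+\lambda_t\,(x_0-g_t/\mu). \tag{2}$$

**Span methods.** A *span method of radius $M$* chooses, for $t=0,\dots,T$, a point
$$y_t\in\operatorname{conv}\big\{\mathsf P(x):\ x\in x_0+\operatorname{span}(g_0,\dots,g_{t-1}),\ \|x-x_0\|\le M\big\}.$$
For $t<T$ it receives $\ell(y_t)$ and some $g_t\in\partial\ell(y_t)$. It outputs $y_T$. For a fixed quantizer this covers (1) and (2), with arbitrary step sizes, with momentum, and with the last, best or averaged iterate as output.

We define
$$\mathrm{Err}_T(\mathsf P)=\inf_{M<\infty}\ \inf_{\text{span methods of radius }M}\ \sup_{(1,1)\text{-instances}}\ \ell(y_T)-\ell(w^\circ).$$
The supremum ranges over all $n$, so $\mathrm{Err}_T$ is the best dimension-free guarantee.

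**Angles.** The angle of a real square matrix $A$ is
$$\angle A=\sup\{|\arg v^*Av|:\ v\text{ complex},\ v^*Av\ne0\},$$
with $\angle 0=0$. It vanishes exactly when $A$ is symmetric positive semidefinite. It is at most $\pi/2$ exactly when $A+A^\top\succeq0$. The rotation of the plane by $\theta\in[0,\pi/2]$ has angle $\theta$.

## 3 What Makes a Bad Quantizer?

The Jacobian at a single point is enough to limit the rate.

**Theorem 3.1.** Let $\mathsf P$ be differentiable at $\bar x\in\mathbb R^k$, with Jacobian $A$. Suppose $v^*Av=ae^{i\theta}$ for a unit vector $v\in\mathbb C^k$, a real $a\neq0$ and $\theta\in(0,\pi/2]$. For all $T\ge1$ and $M<\infty$, there is a $(1,1)$-instance with differentiable loss on which every span method of radius $M$ has
$$\ell(y_T)-\ell(w^\circ)\ \ge\ \frac{|a|}{2}\sqrt{\frac\theta\pi}\;T^{-(1/2-\theta/\pi)}. \tag{3}$$
For $\theta=0$, the same holds with the classical right-hand side $|a|/(2\sqrt{T+1})$.

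The classical construction [13] reveals one new orthonormal gradient per step, and the convex hull of these gradients lies at distance about $T^{-1/2}$ from the origin. Here a new gradient only has to be orthogonal to the *images under $A$* of the earlier ones. When $A$ is not symmetric, this allows gradients $j$ steps apart to have inner product of order $j^{2\theta/\pi-1}$. Their convex hull then stays much farther from the origin. If $\mathsf P$ is affine near $\bar x$, the instance needs only $O(T(1+M^2))$ blocks.

Theorem 3.1 yields a converse to the design principle of [2].

**Corollary 3.2.** Let $\mathsf P$ be Lipschitz. If $\mathsf P$ or $-\mathsf P$ is proximal, then $\mathrm{Err}_T(\mathsf P)=O(T^{-1/2})$. Otherwise there are $c,\varepsilon>0$ with $\mathrm{Err}_T(\mathsf P)\ge cT^{-1/2+\varepsilon}$ for all $T$.

The sign appears because span methods may use negative step sizes.

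ProxConnect usually hardens its quantizer during training. The lower bound persists as long as the angle along $v$ stays at least $\theta$.

**Proposition 3.3.** Let $\mathsf P_0,\dots,\mathsf P_T$ have Jacobians $A_0,\dots,A_T$ at $\bar x$, and let $\theta\in(0,\pi/2]$. Suppose that $v^*A_tv=a_te^{i\theta_t}$ for a common unit vector $v$, with $a_t>0$ and $\theta\le\theta_t\le\pi$. For any step sizes $\eta_t\ge0$, there is a $(1,1)$-instance for $\mathsf P_T$ on which every convex combination of the iterates $w_0,\dots,w_T$ of (1) obeys (3) with $a=a_T$.

**Example 3.4.** Fix $0<\rho<1/2$. Let $\mathsf L$ be the ternary quantizer $\mathsf L^0_\rho$ of [2]. It equals $q$ within distance $\rho$ of each $q\in\{-1,0,1\}$, is linear in between, and is constant beyond $\pm1$. For $0<\alpha<1$ and $k\ge2$, consider
$$\mathsf P(x)=(1-\alpha)\,x+\alpha\, s\,\mathsf L(x/s).$$
With a constant scale $s>0$, this is a Lipschitz proximal map, so its rate is $T^{-1/2}$.

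Now take $s=\|x\|_\infty$, with $\mathsf P(0)=0$. The map remains Lipschitz. Near $\bar x=(1,1-\rho/2,\dots,1-\rho/2)$ it is linear, with $A=(1-\alpha)I+\alpha\mathbf 1e_1^\top$. For $v$ proportional to $\sqrt{1-\alpha}\,e_1+e^{-i\psi}(\mathbf 1-e_1)/\sqrt{k-1}$, the number $v^*Av$ is a positive multiple of
$$1+be^{i\psi},\qquad b=\frac{\alpha\sqrt{k-1}}{2\sqrt{1-\alpha}}.$$
Theorem 3.1 therefore applies with $\theta=\arcsin b$ if $b<1$, and with $\theta=\pi/2$ if $b>1$.

For $\alpha=1/2$, blocks of size $3$, $5$ and $7$ have errors at least of order $T^{-1/3}$, $T^{-1/4}$ and $T^{-1/6}$. For blocks of size $10$ or more, $\mathrm{Err}_T$ does not tend to zero. Increasing $\alpha$ increases $\arg v^*Av$, so by Proposition 3.3 hardening the quantizer in (1) does not improve these exponents.

## 4 Generalizing Proximal Quantizers

We now show that the exponent in (3) is attained. Fix $\theta\in[0,\pi/2)$.

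**Definition 4.1.** A real square matrix $N$ is *$\theta$-admissible* if its off-diagonal entries are nonpositive, its row and column sums are nonnegative, and $\angle N\le\pi/2-\theta$. A map $\mathsf P$ is *$\theta$-proximal* if
$$\sum_{t,s}N_{ts}\,\big\langle x_t-x,\ \mathsf P(x_s)-\mathsf P(x)\big\rangle\ \ge\ 0 \tag{4}$$
for all $\theta$-admissible $N$ and all points $x,x_1,x_2,\dots$.

The next result supplies examples and extends the averaging and product rules of [2, Theorem 3.2].

**Theorem 4.2.** The following maps are $\theta$-proximal:

- (a) gradients of differentiable convex functions;
- (b) linear maps of angle at most $\theta$;
- (c) maps $\kappa\,\mathrm{id}+K$, where $\kappa\ge0$ and $K$ is $(\kappa\sin\theta)$-Lipschitz;
- (d) $\sigma$-strongly monotone, $\Lambda$-Lipschitz maps with $\cos\theta=\sigma/\Lambda$.

Nonnegative combinations and blockwise products of $\theta$-proximal maps are $\theta$-proximal.

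Our regularity assumption is cocoercivity:
$$\|\mathsf P(x)-\mathsf P(y)\|^2\le L\,\langle \mathsf P(x)-\mathsf P(y),x-y\rangle. \tag{5}$$
For proximal maps this is the same as being $L$-Lipschitz, by the Baillon–Haddad theorem [14]. In case (d) it holds with $L=\Lambda^2/\sigma$, and in case (b) with $L=\|A\|/\cos^2\theta$ for the matrix $A$. It is preserved by averages and products.

**Theorem 4.3.** Let $\mathsf P$ be $\theta$-proximal and satisfy (5). On a $(G,R)$-instance, run (2) with
$$\lambda_t=\frac2{t+2},\qquad \mu=\frac{8G}{R}\,T^{-(1/2-\theta/\pi)}.$$
The $g_t$ may be stochastic, provided $\|g_t\|\le G$ and their conditional means given the past lie in $\partial\ell(w_t)$. Then $\bar w_T=\frac{2}{T(T+1)}\sum_{t=1}^Tt\,w_t$ satisfies
$$\mathbf E\,\ell(\bar w_T)-\ell(w^\circ)\ \le\ \frac{16\,LGR}{1-2\theta/\pi}\;T^{-(1/2-\theta/\pi)}.$$

The analysis in [2] telescopes Bregman divergences of the regularizer. A non-proximal quantizer has no regularizer. We instead compare each iterate with all earlier ones, using the coefficients of a fractional difference of order $2\theta/\pi$ as weights.

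Applying Theorem 3.1 to a scaled rotation, and Theorem 4.3 to case (d), gives a minimax rate.

**Corollary 4.4.** For $k\ge2$ and fixed $0<\sigma\le\Lambda$, the supremum of $\mathrm{Err}_T(\mathsf P)$ over all $\sigma$-strongly monotone, $\Lambda$-Lipschitz quantizers is $\Theta\big(T^{-\arcsin(\sigma/\Lambda)/\pi}\big)$.

## 5 The Exact Exponent of a Smooth Quantizer

The lower bound uses one Jacobian, while (4) is a global condition. For smooth, strongly monotone quantizers, the Jacobians alone determine the exponent.

**Theorem 5.1.** Let $\mathsf P$ be strongly monotone, with bounded and uniformly continuous Jacobian $\mathsf P'$. Put $\theta(\mathsf P)=\sup_x\angle \mathsf P'(x)$. Then
$$\mathrm{Err}_T(\mathsf P)=T^{-(1/2-\theta(\mathsf P)/\pi)+o(1)}.$$

The upper bound uses a variant of the level method [15], whose output is itself of the form $\mathsf P(x)$. Table 1 collects our results.

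*Table 1: Optimal dimension-free error of span methods.*

| Quantizer | $\mathrm{Err}_T$ |
|---|---|
| Lipschitz, proximal, nonconstant (classical) | $\Theta(T^{-1/2})$ |
| Lipschitz, neither $\mathsf P$ nor $-\mathsf P$ proximal | $\Omega(T^{-1/2+\varepsilon})$ for some $\varepsilon>0$ |
| Linear, nonzero, of angle $\theta<\pi/2$ | $\Theta(T^{-(1/2-\theta/\pi)})$ |
| Worst $\sigma$-strongly monotone, $\Lambda$-Lipschitz, $k\ge2$ | $\Theta(T^{-\arcsin(\sigma/\Lambda)/\pi})$ |
| As in Theorem 5.1 | $T^{-(1/2-\theta(\mathsf P)/\pi)+o(1)}$ |

**Between monotone and proximal.** A map is *$m$-cyclically monotone* if $\sum_{j=1}^m\langle \mathsf P(x_j),x_j-x_{j+1}\rangle\ge0$ whenever $x_{m+1}=x_1$. The case $m=2$ is monotonicity, and proximal maps satisfy the condition for all $m$. Asplund [16] showed that a linear map is $m$-cyclically monotone exactly when its angle is at most $\pi/m$. Jacobians inherit the condition. Among the quantizers of Theorem 5.1, $m$-cyclic monotonicity therefore guarantees the exponent $1/2-1/m$. For $m\ge3$, the rotation by $\pi/m$ shows that this is sharp.

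**Connection to existing techniques.** Our hard loss is a maximum of affine functions as in [13], smoothed as in [17]. The new ingredient there is the choice of slopes. The sign conditions of Definition 4.1, and the argument for Theorem 4.2(a), come from the multiplier theory of feedback systems [18, 19], which was brought to optimization in [20]. Applying convexity under a fractional derivative follows [21].

Mirror prox without a mirror map is studied in [22]. Circulation obstructs sublinear regret in [23], but there it belongs to the comparator and the mirror map remains a gradient. An angle also governs the complexity of solving linear systems in [24]. To our knowledge, the exponent $1/2-\theta/\pi$ and Corollary 3.2 are new.

## 6 Conclusion

The dimension-free rate of ProxConnect extends to no Lipschitz quantizer other than proximal maps and their negatives. For the classes in Sections 4 and 5, an angle $\theta$ costs exactly $\theta/\pi$ in the worst-case exponent.

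Our lower bounds let the dimension grow with $T$. They do not cover updates that leave the span of the gradients, such as coordinatewise adaptive steps or the backward quantizers of [5]. Our upper bounds concern a fixed, continuous quantizer. The exact exponent of an arbitrary Lipschitz quantizer remains open.

## References

[1] M. Courbariaux, Y. Bengio, J.-P. David. BinaryConnect: Training deep neural networks with binary weights during propagations. NeurIPS, 2015.

[2] T. Dockhorn, Y. Yu, E. Sari, M. Zolnouri, V. Partovi Nia. Demystifying and generalizing BinaryConnect. NeurIPS, 2021. arXiv:2110.13220.

[3] Y. Nesterov. Primal-dual subgradient methods for convex problems. Math. Program., 2009.

[4] L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. JMLR, 2010.

[5] Y. Lu, Y. Yu, X. Li, V. Partovi Nia. Understanding neural network binarization with forward and backward proximal quantizers. NeurIPS, 2023.

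[6] L. Jin, J. Ma, Z. Liu, A. Gromov, A. Defazio, L. Xiao. PARQ: Piecewise-affine regularized quantization. arXiv:2503.15748.

[7] Y. Yu, X. Zheng, M. Marchetti-Bowick, E. Xing. Minimizing nonconvex non-separable functions. AISTATS, 2015.

[8] R. Gribonval, M. Nikolova. A characterization of proximity operators. J. Math. Imaging Vis., 2020.

[9] T. Dettmers, M. Lewis, S. Shleifer, L. Zettlemoyer. 8-bit optimizers via block-wise quantization. ICLR, 2022.

[10] Y. Bai, Y.-X. Wang, E. Liberty. ProxQuant: Quantized neural networks via proximal operators. ICLR, 2019.

[11] Z. Long, P. Yin, J. Xin. Recurrence of optimum for training weight and activation quantized networks. arXiv:2012.05529.

[12] S.-A. Xu, H. Li, J. Ma, Y. Cui. Beyond shadow weights: Quantization-aware training as quantized-endpoint descent. arXiv:2609.21834.

[13] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

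[14] H. Bauschke, P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2017.

[15] C. Lemaréchal, A. Nemirovskii, Y. Nesterov. New variants of bundle methods. Math. Program., 1995.

[16] E. Asplund. A monotone convergence theorem for sequences of nonlinear mappings. Proc. Sympos. Pure Math. 18, 1970.

[17] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 2015.

[18] J. Willems, R. Brockett. Some new rearrangement inequalities having application in stability analysis. IEEE Trans. Automat. Control, 1968.

[19] G. Zames, P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control, 1968.

[20] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim., 2016.

[21] A. Córdoba, D. Córdoba. A pointwise estimate for fractionary derivatives with applications to partial differential equations. PNAS, 2003.

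[22] A. Vyas, B. Bullins. Mirror-free proximal methods. Preprint.

[23] A. Soleymani, G. Farina, P. Jaillet. Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader. arXiv:2609.09466.

[24] C. Chen, E. Epperly, M. Mahoney, R. Meyer, J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955.

[25] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.

## A Proofs

Throughout, $p=2\theta/\pi$. Let $D^q$ be the lower-triangular Toeplitz matrix whose first column lists the Taylor coefficients of $(1-z)^q$. Its size will be clear from context. We have $D^qD^r=D^{q+r}$, and $D=D^1$ takes backward differences.

For $0\le q\le1$, the first column of $D^q$ is $(1,-m_1,-m_2,\dots)$ with $q=m_1\ge m_2\ge\dots\ge0$. For $0\le p\le1$, we write $1=c_0\ge c_1\ge\dots\ge0$ for the coefficients of $(1-z)^{-p}$.

**Lemma A.1.**

- (a) $\angle D^q\le|q|\pi/2$ for $|q|\le1$.
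- (b) If $q=1-p\in(0,1]$, then $\operatorname{Re}(e^{\pm i\theta}v^*D^qv)\ge\frac q4\sum_{t\ge2}|v_t-v_{t-1}|^2$ for all complex $v$.
- (c) $c_T\ge pT^{p-1}$ and $\sum_{j<T}c_j\le3T^p$ for $T\ge1$.

*Proof.* Let $\hat v(z)=\sum_tv_tz^t$. For $q>-1$, the number $v^*D^qv$ is the mean of $(1-z)^q|\hat v(z)|^2$ over the unit circle. On the circle, $1-z=re^{i\beta}$ with $|\beta|\le\pi/2$ and $r=2\cos\beta$. This gives (a), with $q=-1$ following by continuity.

For (b), we have $\theta=(1-q)\pi/2$. Concavity of the sine and $r\le2$ give
$$\operatorname{Re}\big(e^{\pm i\theta}(1-z)^q\big)\ge r^q\sin\big(q(\pi/2-|\beta|)\big)\ge qr^q\cos\beta\ge qr^2/4.$$
Parseval's identity applied to $(1-z)\hat v$ completes (b).

For (c), use $1+p/j\ge(1+1/j)^p$ and $1+p/j\le e^{p/j}$:
$$c_T=\frac pT\prod_{j=1}^{T-1}\Big(1+\frac pj\Big)\ge pT^{p-1},\qquad \sum_{j<T}c_j=\prod_{j=1}^{T-1}\Big(1+\frac pj\Big)\le(eT)^p.\qquad\square$$

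### A.1 Proofs for Section 3

We first reduce the lower bound to linear algebra.

**Lemma A.2.** Let the blockwise map $\mathsf P$ have Jacobian $A$ at $\bar x\in\mathbb R^{mk}$. Suppose unit vectors $h_0,\dots,h_T,u$ satisfy
$$\langle h_t,Ah_s\rangle=0\quad(s<t),\qquad \langle h_t,Au\rangle\ge\delta>0\quad(\text{all }t). \tag{6}$$
Then for every $M$ there is a $(1,1)$-instance with differentiable loss on which every span method of radius $M$ has error at least $\delta/2$.

*Proof.* Put $\nu=\delta/(8T)$. For an even integer $J$, let $x_0$ consist of $J$ copies of $\bar x$. Replace each vector $y\in\{h_0,\dots,h_T,u\}$ by $(y,-y,\dots,y,-y)/\sqrt J$. This preserves norms and (6), and it gives $\langle h_j,\mathsf P(x_0)\rangle=0$.

Consider a displacement $z$ in the span of the new vectors, with $\|z\|\le\max(M,1)$. It moves each copy by $\|z\|/\sqrt J$. The total Taylor remainder is therefore $\sqrt J\cdot o(1/\sqrt J)$, uniformly in $z$. For large $J$, all such $z$ satisfy
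$$\big|\langle h_j,\mathsf P(x_0+z)\rangle-\langle h_j,Az\rangle\big|\le\nu/4\qquad(0\le j\le T). \tag{7}$$

Define
$$f(w)=\max\Big\{-\delta+\tfrac\nu4,\ \max_{0\le j\le T}\big(\langle h_j,w\rangle-3\nu j\big)\Big\},\qquad \ell(w)=\min_{y}\Big(f(y)+\frac{\|y-w\|^2}{2\nu}\Big).$$
By (6) and (7), $f$ attains its minimum $-\delta+\nu/4$ at $w^\circ=\mathsf P(x_0-u)$.

The Moreau envelope $\ell$ is convex, differentiable and $1$-Lipschitz. It has the same minimizers and minimum value as $f$, and $\ell\ge f-\nu/2$. Moreover, $\nabla\ell(y)\in\partial f(y')$ for some $y'$ with $\|y'-y\|\le\nu$.

We claim that $g_t\in\operatorname{conv}(0,h_0,\dots,h_t)$. Suppose this holds at all earlier steps. Then (6) and (7) give
$$|\langle h_j,y_t\rangle|\le\nu/4\qquad(j\ge t), \tag{8}$$
since this inequality is preserved by convex combinations. Hence $|\langle h_j,y_t'\rangle|\le5\nu/4$ for $j\ge t$. Consecutive offsets differ by $3\nu>5\nu/2$, so at $y_t'$ piece $t$ strictly exceeds every later piece. This proves the claim.

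Finally, (8) with $t=T$ gives $\ell(y_T)\ge-\nu/4-3\nu T-\nu/2$. The error is at least $\delta-\nu-3\nu T\ge\delta/2$. $\square$

**Proof of Theorem 3.1.** Suppose $\theta>0$. Let $\Gamma$ be the Hermitian part of $ie^{-i\theta}D^{-p}/\sin\theta$, indexed by $0,\dots,T$. Explicitly,
$$\Gamma_{tt}=1,\qquad \Gamma_{ts}=\frac{ie^{-i\theta}}{2\sin\theta}\,c_{t-s}\quad(s<t). \tag{9}$$
By Lemma A.1(a), $\angle D^{-p}\le\theta$. Multiplication by $ie^{-i\theta}$ maps the sector $|\arg z|\le\theta$ into the closed right half-plane, so $\Gamma\succeq0$. Thus $\Gamma_{ts}=\gamma_t^*\gamma_s$ for some unit vectors $\gamma_t\in\mathbb C^{T+1}$.

Let $\hat\gamma$ be the point of least norm in the convex hull of the $\gamma_t$. Off the diagonal, $\operatorname{Re}\Gamma_{ts}=c_{|t-s|}/2$, so every entry of $\operatorname{Re}\Gamma$ is at least $c_T/2$. Lemma A.1(c) and the optimality of $\hat\gamma$ give
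$$\|\hat\gamma\|^2\ge\frac{c_T}2\ge\frac\theta\pi\,T^{p-1},\qquad \operatorname{Re}\gamma_t^*\hat\gamma\ge\|\hat\gamma\|^2 .$$

Define $\iota(\gamma)=(\operatorname{Re}(\gamma\otimes v),\operatorname{Im}(\gamma\otimes v))$, a real vector with $2(T+1)$ blocks. This map preserves norms. Since $A$ is real and acts blockwise,
$$\langle\iota(\gamma),A\,\iota(\gamma')\rangle=a\operatorname{Re}\big(e^{i\theta}\gamma^*\gamma'\big). \tag{10}$$

Take $h_t=\iota(\gamma_t)$ and $u=\operatorname{sign}(a)\,\iota(e^{-i\theta}\hat\gamma/\|\hat\gamma\|)$. For $s<t$, the number $e^{i\theta}\Gamma_{ts}$ is purely imaginary. Hence (6) holds with $\delta=|a|\|\hat\gamma\|$, and Lemma A.2 at the point $(\bar x,\dots,\bar x)$ gives (3).

For $\theta=0$, take orthonormal $\gamma_t$, for which $\|\hat\gamma\|=(T+1)^{-1/2}$. $\square$

**Proof of Corollary 3.2.** A proximal map is a selection of $\partial\varphi$, where $\varphi$ is the convex conjugate of $\mathsf r+\frac12\|\cdot\|^2$. If it is continuous, it equals $\nabla\varphi$. Theorems 4.2(a) and 4.3 with $\theta=0$ then give $\mathrm{Err}_T=O(T^{-1/2})$. If $-\mathsf P=\nabla\varphi$, apply this to $x\mapsto\mathsf P(-x)$, which is the gradient of $\varphi(-\,\cdot)$ and has the same $\mathrm{Err}_T$.

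For the converse, consider the Jacobians of $\mathsf P$ at all points where they exist. There are three cases.

1. Some Jacobian $A$ is not symmetric. Then $v^*Av\notin\mathbb R$ for some unit $v$. After conjugating $v$ if necessary, Theorem 3.1 applies with some $\theta>0$.

2. All Jacobians are symmetric, and both positive and negative eigenvalues occur. On two blocks we obtain an indefinite symmetric Jacobian $A$. Choose a unit $h$ with $\langle h,Ah\rangle=0$ and $Ah\ne0$. Lemma A.2 with $h_t=h$ and $u=Ah/\|Ah\|$ gives $\mathrm{Err}_T\ge\|Ah\|/2$.

3. For one choice of sign, all Jacobians of $\pm\mathsf P$ are symmetric positive semidefinite. They exist almost everywhere by Rademacher's theorem, so the mollifications of $\pm\mathsf P$ are gradients of convex functions. Passing to the uniform limit gives $\pm\mathsf P=\nabla\varphi$ with $\varphi$ convex. This is the proximal map of $\varphi^*-\frac12\|\cdot\|^2$. $\square$

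**Proof of Proposition 3.3.** Use the vectors $h_t$ constructed for $\theta$. Put $u=\iota(e^{-i\theta_T}\hat\gamma/\|\hat\gamma\|)$, $\delta=a_T\|\hat\gamma\|$ and $M=\sum_{t<T}\eta_t$. Construct $\ell$ as in Lemma A.2, with $J$ so large that (7) holds for every pair $(\mathsf P_t,A_t)$. Then $\mathsf P_T(x_0-u)$ minimizes $\ell$.

Suppose $g_s\in\operatorname{conv}(0,h_0,\dots,h_s)$ for $s<t$. Then $x_t-x_0=-\sum_{s<t}\beta_sh_s$ with $\beta_s\ge0$. By (9) and (10), for $j\ge t$,
$$\langle h_j,A_t(x_t-x_0)\rangle=\frac{a_t\sin(\theta_t-\theta)}{2\sin\theta}\sum_{s<t}\beta_sc_{j-s}.$$
This is nonnegative and nonincreasing in $j$. So piece $t$ again exceeds all later pieces within distance $\nu$ of $w_t$, and the induction continues.

Taking $j=T$ gives $\langle h_T,w_t\rangle\ge-\nu/4$ for every $t\le T$. The last step of Lemma A.2 now applies to every convex combination of the iterates. $\square$

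### A.2 Proofs for Section 4

We use the standard factorization of sectorial matrices [25]. If $\angle N\le\phi<\pi/2$ and $E=(N+N^\top)/2$, then
$$N=E^{1/2}(I+Z)E^{1/2},\qquad Z^\top=-Z,\qquad \|Z\|\le\tan\phi,\qquad \|I+Z\|\le1/\cos\phi. \tag{11}$$
Indeed, the Hermitian matrix $i(N-E)$ lies between $\pm(\tan\phi)E$, and we multiply it on both sides by the pseudoinverse of $E^{1/2}$.

For a nonzero linear quantizer of angle $\theta<\pi/2$, (11) gives (5) with $L=\|A\|/\cos^2\theta$. An extreme eigenvector of $iZ$ in the range of $E$ shows that the angle is attained, so Theorem 3.1 applies with the same $\theta$.

**Proof of Theorem 4.2.** The closure properties hold because (4) is linear in $\mathsf P$ and additive over blocks.

(a) Let $\mathsf P=\nabla\varphi$ and $\psi(y)=\varphi(y)-\varphi(x)-\langle \mathsf P(x),y-x\rangle\ge0$. For each $s$,
$$\sum_tN_{ts}(x_t-x)=\Big(\sum_tN_{ts}\Big)(x_s-x)+\sum_{t\ne s}|N_{ts}|\,(x_s-x_t).$$
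By convexity, the inner product of this vector with $\nabla\psi(x_s)=\mathsf P(x_s)-\mathsf P(x)$ is at least $\sum_tN_{ts}\psi(x_t)$. Summing over $s$ gives (4), because the row sums are nonnegative.

For $\theta=0$, cases (b) and (c) are contained in (a). So let $\theta>0$, and factor $N$ as in (11) with $\phi=\pi/2-\theta$. Write $z_t=x_t-x$.

(b) The left side of (4) is $z^\top(N\otimes A)z$. Factor $A$ as in (11), with skew factor $Z'$. The symmetric part of $(I+Z)\otimes(I+Z')$ is $I+Z\otimes Z'$. It is positive semidefinite because $\|Z\|\|Z'\|\le\cot\theta\tan\theta=1$.

(c) Define
$$\mathcal E(z)=\sum_{t,s}E_{ts}\langle z_t,z_s\rangle=\sum_{s<t}|E_{ts}|\,\|z_t-z_s\|^2+\sum_t(E\mathbf 1)_t\|z_t\|^2 .$$
All coefficients on the right are nonnegative. So $z'_t=K(x_t)-K(x)$ satisfies $\mathcal E(z')\le\kappa^2\sin^2\theta\,\mathcal E(z)$. By (11), the left side of (4) is at least
$$\kappa\,\mathcal E(z)-\frac{\sqrt{\mathcal E(z)\mathcal E(z')}}{\sin\theta}\ \ge\ 0 .$$

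(d) Take $\kappa=\Lambda^2/\sigma$. The squared Lipschitz constant of $\mathsf P-\kappa\,\mathrm{id}$ is at most $\Lambda^2-2\kappa\sigma+\kappa^2=\kappa^2\sin^2\theta$, so (c) applies. $\square$

**Proof of Theorem 4.3.** Translate so that $x_0=0$. Put $H_t=t(t+1)/2$ and $H=\operatorname{diag}(H_1,\dots,H_T)$. The update becomes
$$H_tx_t-H_{t-1}x_{t-1}=-t\,g_{t-1}/\mu\qquad(1\le t\le T). \tag{12}$$
By induction, $\|x_t\|\le G/\mu$. Since (5) makes $\mathsf P$ $L$-Lipschitz,
$$\|w_t-w_{t-1}\|\le\frac{4LG}{\mu(t+1)}. \tag{13}$$

*Step 1: an admissible matrix.* The number $H_t$ is the coefficient of $z^{t-1}$ in $(1-z)^{-3}$. Hence
$$d_t:=(D^pH\mathbf 1)_t=\prod_{j=1}^{t-1}\frac{j+2-p}{j},$$
which increases with $t$. Define
$$W=\operatorname{diag}(1/d_t),\qquad B=WD^pH,\qquad N=HD^\top B .$$
The matrix $B$ is lower triangular, its off-diagonal entries are nonpositive, and $B\mathbf 1=\mathbf 1$. Using $1-p\xi\ge(1-\xi)^p$ for $\xi\in[0,1]$, we get
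$$B_{tt}=\prod_{j=1}^{t-1}\Big(1-\frac p{j+2}\Big)^{-1}\le\Big(\frac{t+1}2\Big)^p\le T^p. \tag{14}$$

We check the four conditions for $N$ to be $\theta$-admissible. Here $m_j$ refers to $D^p$.

*Signs.* Above the diagonal, the only nonzero entries of $D^\top WD^p$ are $-1/d_{t+1}$, at positions $(t,t+1)$. For $s<t$, the entry at $(t,s)$ is $-m_{t-s}/d_t+m_{t+1-s}/d_{t+1}\le0$, where the second term is absent if $t=T$. Multiplying by $H$ on both sides preserves these signs.

*Row sums.* We have $N\mathbf 1=HD^\top\mathbf 1=(0,\dots,0,H_T)^\top$.

*Column sums.* Let $\omega=N^\top\mathbf 1=B^\top(1,2,\dots,T)^\top$, so that $\sum_s\omega_s=H_T$. The beta integral gives
$$\frac t{d_t}=(1-p)(2-p)\int_0^1\xi^t(1-\xi)^{-p}\,d\xi.$$
Since $1-\sum_{j=1}^{T-s}m_j\xi^j\ge(1-\xi)^p$ on $[0,1]$,
$$\omega_s=H_s(1-p)(2-p)\int_0^1\xi^s\Big(1-\sum_{j=1}^{T-s}m_j\xi^j\Big)(1-\xi)^{-p}\,d\xi\ \ge\ \frac{(1-p)\,s}{2}. \tag{15}$$

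*Angle.* For $y=DHv$, we have $v^*Nv=y^*WD^{p-1}y$. The diagonal of $W$ decreases, so $W$ is a nonnegative combination of the projections $\Pi_j$ onto the first $j$ coordinates. By triangularity, $y^*\Pi_jD^{p-1}y=(\Pi_jy)^*D^{p-1}(\Pi_jy)$. Lemma A.1(a) gives $\angle N\le(1-p)\pi/2=\pi/2-\theta$.

*Step 2: using the quantizer.* Fix a deterministic point $x$, and put $w=\mathsf P(x)$ and $u_t=w_t-w$. By (12),
$$\sum_{t,s}N_{ts}\langle x_t,u_s\rangle=-\frac1\mu\sum_tt\,\langle g_{t-1},(Bu)_t\rangle.$$
So (4) reads
$$\sum_tt\,\langle g_{t-1},(Bu)_t\rangle+\mu\sum_s\omega_s\langle x,u_s\rangle\le0. \tag{16}$$

*Step 3: using the loss.* Let $y\in\{w,w_1,\dots,w_{t-1}\}$. This point is determined before $g_{t-1}$ is drawn. Convexity, Lipschitz continuity and (13) give
$$\mathbf E\langle g_{t-1},w_t-y\rangle\ge\mathbf E\big[\ell(w_{t-1})-\ell(y)-G\|w_t-w_{t-1}\|\big]\ge\mathbf E[\ell(w_t)-\ell(y)]-\frac{8LG^2}{\mu(t+1)} .$$
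Now $(Bu)_t=(w_t-w)+\sum_{s<t}|B_{ts}|(w_t-w_s)$, and these coefficients sum to $B_{tt}$. By (14),
$$\mathbf E\langle g_{t-1},(Bu)_t\rangle\ge\sum_sB_{ts}\,\mathbf E[\ell(w_s)-\ell(w)]-\frac{8LG^2T^p}{\mu(t+1)} .$$

Put $\hat\ell=\sum_s\omega_s\mathbf E\,\ell(w_s)/H_T$ and $\hat w=\sum_s\omega_s\mathbf E\,w_s/H_T$. Neither depends on $x$. Substituting into (16) and dividing by $H_T\ge T^2/2$ gives
$$\hat\ell-\ell(\mathsf P(x))+\mu\langle x,\hat w-\mathsf P(x)\rangle\le\frac{16LG^2T^{p-1}}\mu\qquad\text{for every }x. \tag{17}$$

*Step 4: choosing $x$.* For $\tau>0$, the map $\mathsf P+\tau\,\mathrm{id}$ is continuous and strongly monotone, hence onto [14]. Choose $x$ with $\mathsf P(x)+\tau x=(\hat w+w^\circ)/2$. By Jensen's inequality and Lipschitz continuity,
$$\ell(\mathsf P(x))\le\tfrac12\big(\hat\ell+\ell(w^\circ)\big)+G\tau\|x\|.$$
Also $\hat w-\mathsf P(x)=\mathsf P(x)-w^\circ+2\tau x$. By (5) and $\|x^\circ\|\le R$,
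$$\langle x,\mathsf P(x)-w^\circ\rangle\ge\frac{\|\mathsf P(x)-w^\circ\|^2}L-R\,\|\mathsf P(x)-w^\circ\|\ge-\frac{LR^2}4 .$$

Insert these bounds into (17). The terms containing $\tau$ are $2\mu\tau\|x\|^2-G\tau\|x\|\ge-\tau G^2/(8\mu)$. Letting $\tau\to0$ yields
$$\hat\ell-\ell(w^\circ)\le\frac{\mu LR^2}2+\frac{32LG^2T^{p-1}}\mu=8LGR\,T^{(p-1)/2}.$$

Every difference $\ell(w_s)-\ell(w^\circ)$ is nonnegative. By (15), we may therefore replace the weights $\omega_s$ by $s$ at the cost of a factor $2/(1-p)$. Jensen's inequality completes the proof. $\square$

### A.3 Proofs for Section 5

Call a finite sequence $(x_t)$ *nested* for $\mathsf P$ if $\langle x_s,\mathsf P(x_t)-\mathsf P(x_s)\rangle\ge0$ whenever $s<t$. Subsequences of a nested sequence are nested.

**Lemma A.3.** Let $\mathsf P$ be continuous, $\theta$-proximal and $\sigma$-strongly monotone. Consider a nested sequence whose points have norm at most $M$ and whose images have diameter at most $V$. If consecutive points are at least $\epsilon\in(0,1]$ apart, the sequence has at most $C\epsilon^{-2/(1-p)}$ points, where $C$ depends only on $\theta,\sigma,M,V$.

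*Proof.* Call the last point $x$, and list the others in reverse order as $x_1,\dots,x_m$. Write $w=\mathsf P(x)$ and $w_t=\mathsf P(x_t)$. In this order,
$$\langle x_t,w_t-w_s\rangle\le0\quad(s<t),\qquad\langle x_t,w_t-w\rangle\le0. \tag{18}$$
Put $q=1-p$ and
$$F=\sum_{t,s}(D^q)_{ts}\langle x_t-x,w_s-w\rangle .$$

We first bound $F$ from above. The row sums of $D^q$ are $c_{t-1}$, and its column sums are $c_{m-s}$. Thus $\sum_s(D^q)_{ts}(w_s-w)$ is a nonnegative combination of $w_t-w$ and the vectors $w_t-w_s$ with $s<t$. By (18), its inner product with $x_t$ is nonpositive. Lemma A.1(c) gives
$$F\le-\sum_sc_{m-s}\langle x,w_s-w\rangle\le3MVm^p. \tag{19}$$

For a lower bound, we add auxiliary points. The map $\mathsf P$ is a bijection with $(1/\sigma)$-Lipschitz inverse. For $2\le t\le m$, let
$$w_t'=w_{t-1}+\tfrac\sigma2(x_t-x_{t-1}),\qquad x_t'=\mathsf P^{-1}(w_t').$$
Then $\|x_t'-x_{t-1}\|\le\frac12\|x_t-x_{t-1}\|$, so
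$$\langle x_t'-x_t,\ w_t'-w_{t-1}\rangle\le-\tfrac\sigma4\|x_t-x_{t-1}\|^2. \tag{20}$$

Let $N$ be the matrix, indexed by the original and the auxiliary points, of the bilinear form
$$\sum_{t,s}(D^q)_{ts}\,a_tb_s+q\cos\theta\sum_{t=2}^m(a_t'-a_t)(b_t'-b_{t-1}).$$
The added terms contribute zero to every row and column sum. Their only positive off-diagonal entries are at $(t,t-1)$, where the total is $-q+q\cos\theta\le0$. For complex $v$, put $d=v_t'-v_t$ and $\Delta=v_t-v_{t-1}$. Then
$$\operatorname{Re}\big(e^{\pm i\theta}\,\bar d\,(d+\Delta)\big)\ge\cos\theta\,|d|^2-|d||\Delta|\ge-\frac{|\Delta|^2}{4\cos\theta}.$$
Together with Lemma A.1(b), this gives $\operatorname{Re}(e^{\pm i\theta}v^*Nv)\ge0$. Hence $N$ is $\theta$-admissible.

By (4), (19) and (20),
$$\frac{\sigma q\cos\theta}4\,(m-1)\,\epsilon^2\le F\le3MVm^p .$$
This implies the claimed bound on the number of points. $\square$

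**Proof of Theorem 5.1.** The lower bound follows from Theorem 3.1, with $\theta$ arbitrarily close to $\theta(\mathsf P)$.

For the upper bound, let $\mathsf P$ be $\sigma$-strongly monotone and $\Lambda$-Lipschitz. By Theorem 4.2(d), it is $\theta_0$-proximal with $\theta_0=\arccos(\sigma/\Lambda)<\pi/2$. Also $\theta(\mathsf P)\le\theta_0$. Fix any $\theta\in(\theta(\mathsf P),\pi/2)$, and translate so that $x_0=0$.

*Step 1: the method.* Fix $\delta\in(0,\Lambda]$ and $M=1+\Lambda/\sigma$. At step $t$, form the polyhedron
$$C_t=\{w:\ \langle g_s,w-w_s\rangle\le-\delta\text{ for all }s<t\}.$$
If it is nonempty, let $w_t=\mathsf P(x_t)$ be the point of $C_t$ satisfying
$$\langle x_t,w-w_t\rangle\ge0\qquad\text{for all }w\in C_t. \tag{21}$$
This variational inequality has a unique solution, because $\mathsf P^{-1}$ is Lipschitz and strongly monotone.

Stop if $C_t$ is empty, if $\|x_t\|>M$, or if $T$ queries have been made. Otherwise query $w_t$. Output the best queried point. By (21), $-x_t$ lies in a normal cone of $C_t$, so $x_t\in\operatorname{span}(g_0,\dots,g_{t-1})$. This is therefore a span method of radius $M$.

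Suppose every queried point has error at least $\delta$. Convexity then gives $w^\circ\in C_t$ for all $t$. By (21),
$$\sigma\|x_t-x^\circ\|^2\le\langle x_t-x^\circ,w_t-w^\circ\rangle\le\langle x^\circ,w^\circ-w_t\rangle\le\Lambda\|x_t-x^\circ\| .$$
Hence $\|x_t\|\le M$, and all $T$ queries are made.

The sets $C_t$ decrease, so $x_0,\dots,x_{T-1}$ is nested. Its images have diameter at most $2\Lambda M$. Since $w_t\in C_t$ and $\|g_s\|\le1$, its points are pairwise at least $\delta/\Lambda$ apart.

*Step 2: $\mathsf P$ is locally $\theta$-proximal.* Choose $\kappa\in(0,\sigma/2]$ with $\tan\theta(\mathsf P)\le(1-\kappa/\sigma)\tan\theta$. Choose $r\in(0,1]$ such that $\|\mathsf P'(x)-\mathsf P'(y)\|\le\kappa\sin\theta$ whenever $\|x-y\|\le r$. The same $r$ works for every number of blocks, because the Jacobian is block diagonal.

Let $\Pi$ be the projection onto a ball of radius $r$, and let $A$ be the Jacobian at its center. The map $K=(\mathsf P-A)\circ\Pi$ is $(\kappa\sin\theta)$-Lipschitz. Therefore
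$$\widetilde{\mathsf P}=A+K=(A-\kappa I)+(\kappa\,\mathrm{id}+K)$$
is $(\sigma/2)$-strongly monotone, and it agrees with $\mathsf P$ on the ball.

For unit $v$, we have $\operatorname{Re}v^*Av\ge\sigma$ and $|\operatorname{Im}v^*Av|\le\tan\theta(\mathsf P)\operatorname{Re}v^*Av$. The choice of $\kappa$ gives $\angle(A-\kappa I)\le\theta$. By Theorem 4.2, $\widetilde{\mathsf P}$ is $\theta$-proximal.

*Step 3: counting.* Split $x_0,\dots,x_{T-1}$ into consecutive segments. Start a new segment at the first point farther than $r$ from the start of the current one.

The starting points form a nested sequence with consecutive gaps larger than $r$. Lemma A.3, applied to $\mathsf P$ and $\theta_0$, bounds the number of segments independently of $\delta$ and $n$.

Each segment lies in a ball of radius $r$ and is nested for the corresponding $\widetilde{\mathsf P}$. Lemma A.3, applied to $\widetilde{\mathsf P}$ and $\theta$, bounds its length by $O(\delta^{-2/(1-p)})$.

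Thus $T\le C\delta^{-2/(1-p)}$, where $C$ depends only on $\mathsf P$ and $\theta$. For large $T$, the choice $\delta=(2C/T)^{(1-p)/2}$ contradicts this bound, so some queried point has error below $\delta$. Hence $\mathrm{Err}_T(\mathsf P)=O(T^{-(1/2-\theta/\pi)})$ for every $\theta\in(\theta(\mathsf P),\pi/2)$, which proves the theorem. $\square$
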